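# Removable Actual Causation: The Greatest Definition with Joint Causes That Satisfies Dependence, Production, and Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to name the causes of an outcome is that removing them should remove the outcome. Passing the canonical test cases does not guarantee this. The productive definition of Lee and Bareinboim can miss a but-for cause, and it can blame two switches in turn forever. We study acyclic structural causal models with finitely many variables, allow joint causes, and impose three principles. Every intervention that prevents the outcome contains the removal of a cause. Every cause reaches the outcome through a chain of parts of causes. No variable is blamed twice as causes are removed. We prove that there is a *greatest* definition satisfying these principles, and we give it by three non-recursive conditions. As single-variable causes, it accepts the preempting throw in standard late preemption and rejects both the backup and the switch. An agent able to prevent the outcome succeeds by removing the causes within her reach in any order, setting each variable at most once. In contrast, on an explicit family of models, every strategy guided by the cause lists of six earlier definitions needs exponentially many trials. For finite domains and equations given by circuits, the new definition is $\mathrm{D}_2^{\mathrm P}$-complete.

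## 1 INTRODUCTION

An engineer finds the cause of a fault and removes it, but a backup takes over and the fault persists. If she keeps going, will she finish? Could she be told to undo her own repair, or that nothing she controls is a cause, although she has the means to stop the fault? Causal judgments are often said to pick out targets for intervention [Hitchcock and Knobe, 2009]. Definitions of actual causation, however, are mostly assessed on a small stock of examples, a method criticized by Glymour et al. [2010] and Beckers [2026].

**Removing versus rerouting.** Lee and Bareinboim [2026] (LB) separate preemption from switching using structural equations alone. They require a minimal intervention that changes the outcome, a chain of intermediates that are causes themselves, and an alternative value that does not play the same role. Their definition handles the canonical cases, but two small models show that it does not settle the engineer's questions.

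**Example 1.1 (Two rocks).** Suzy throws two rocks with one swing. The first breaks a bottle and the second flies through the shards. Without the swing, the bottle would be intact. The LB definition finds no cause at all. □

**Example 1.2 (Two switches).** Two switches together select one of two relays, and a lamp is lit if the selected relay works. Both relays work, so the lamp is lit in all four positions. The LB definition blames the first switch when the switches agree and the second when they disagree. An agent who follows these verdicts goes around in a circle. □

**Prior definitions.** The Halpern–Pearl (HP) definitions [Halpern and Pearl, 2001, 2005, Halpern, 2015] blame a switch in either position, as does the CNESS definition [Beckers, 2021]. Sartorio [2005] proposed the principle that excludes this: if an event is a cause, its absence would not have been one. Beckers and Vennekens [2017, 2018] (BV) built definitions from principles of dependence, production, and asymmetry. Their work and LB's are the closest to ours. The BV definition without timing information rejects the preempting cause in late preemption. Beckers [2025] also motivates a definition by its use, in his case learning the model.

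**Our approach.** We state three principles over all models and determine everything that they allow to be called a cause. Our dependence principle extends the but-for test to joint interventions. Our asymmetry principle extends Sartorio's from one removal to any sequence of removals. Our production principle adapts LB's, except that an intermediate need only be *part* of a cause. The contributions are as follows.

1. We prove that the principles have a greatest solution, *removable actual causation*, and that it needs no recursion (Thm. 3.6). Its verdicts match LB's on all of their numbered examples but one. They match on that one too if LB's witness restriction is added, which preserves the principles (Sec. 3.3).
2. We identify a test that separates preemption from switching for every definition satisfying our dependence and asymmetry principles (Thm. 3.5). The same test, together with dependence, characterizes exactly the definitions for which removing causes always succeeds (Thm. 4.1).
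3. We give an extension to minimal joint causes that keeps all three principles (Thm. 3.9). LB leave joint causes to future work. We also show that causes of unbounded size cannot be avoided (Prop. 3.7).
4. We exhibit models on which the cause lists of the HP, BV, CNESS, and LB definitions are exponentially less useful for prevention (Thm. 4.2), and we determine the complexity of the new definition (Thm. 4.3).

**Paper organization.** Sec. 2 fixes notation. Sec. 3 presents the principles, the definition, and its verdicts. Sec. 4 treats removal and complexity, and Sec. 5 concludes. App. A checks the remaining examples. App. B contains the proofs.

## 2 BACKGROUND

### 2.1 STRUCTURAL CAUSAL MODELS

A *world* $\omega=(\mathcal M,\mathbf u)$ consists of a structural causal model and a setting of its exogenous variables. The set $\mathbf V$ of endogenous variables is finite. Each $V\in\mathbf V$ is a function of $\mathbf u$ and of its parents in a directed acyclic graph, so it has a unique value $V(\omega)$. Domains are arbitrary unless stated otherwise. We fix an effect $Y=y$ throughout.

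An *action* $V\leftarrow v$ sets a variable $V\ne Y$ to a value. It is a *change* if $v\neq V(\omega)$ and a *hold* otherwise. An *intervention* $s$ is a set of actions on distinct variables. We write $\mathrm{var}(s)$ for these variables and $A(s)$ for the set of all actions on them.

The world $\omega_s$ replaces the equations of $\mathrm{var}(s)$ by constants and deletes their incoming edges. We abbreviate $V(\omega_s)$ to $V_s$. We write $s;t$ for the intervention that combines $s$ and $t$, with $t$ overriding $s$, so that $(\omega_s)_t=\omega_{s;t}$. We use the *composition* property [Galles and Pearl, 1998]: setting variables to the values they already have alters no value.

### 2.2 PREVENTIONS

An intervention $s$ is a *prevention* if $Y_s\ne y$. It is *minimal* if no proper subset of it is a prevention. An action is *live* if it belongs to a minimal prevention, and a variable is live if some action on it is live.

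If $Y(\omega)=y$, every prevention contains a change, by composition. If $Y(\omega)\ne y$, the only minimal prevention is empty, and nothing is live.

### 2.3 ACTUAL CAUSATION

All definitions below require the cause and the effect to occur.

**Definition 2.1 (HP$_m$ [Halpern, 2015]).** $\mathbf X=\mathbf x$ is a cause if some setting of $\mathbf X$, together with holds on other variables, is a prevention, and no proper subset of $\mathbf X$ has this property.

The two earlier HP definitions use more permissive dependence tests and also require minimality.

**Definition 2.2 (NESS, BV, CNESS [Wright, 1985, Beckers, 2021]).** $P$ *directly NESS-causes* $V$ if $P$ belongs to a minimal set of parents of $V$ whose actual values force the actual value of $V$. NESS causation is the transitive closure of this relation. $X=x$ is a *BV-cause* if it NESS-causes $Y=y$ and, for some $x'$, $X=x'$ does not do so in $\omega_{X\leftarrow x'}$. It is a *CNESS-cause* if it NESS-causes $Y=y$ along a path $p$ and, for some $x'$, $X=x'$ does not do so in $\omega_{X\leftarrow x'}$ along $p$ or any subpath of $p$.

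**Definition 2.3 (LB [Lee and Bareinboim, 2026, Def. 3.3]).** $X=x$ is a cause if there are $x'\ne x$, a witness set $\mathbf W$ of variables unaffected by $X\leftarrow x'$, and values $\mathbf w'$ such that:

- **LB1.** Setting $(X,\mathbf W)$ to $(x',\mathbf w')$ is a prevention. No setting of a proper subset of $\{X\}\cup\mathbf W$, with $X$ at $x'$ if it is included, is a prevention.
- **LB2.** Some directed path from $X$ to $Y$ avoids $\mathbf W$, and each of its intermediates changes under this intervention and is itself a cause.
- **LB3.** In $\omega_{X\leftarrow x'}$, either $Y\ne y$ or $X=x'$ fails LB1–LB2.

LB's definition makes the intermediates reuse the witness, while their algorithm does not. Our claims hold under both readings.

## 3 REMOVABLE ACTUAL CAUSATION

### 3.1 THREE PRINCIPLES

We identify a cause with the intervention that removes it. A *definition* $\mathcal C$ assigns to every world a set $\mathcal C(\omega)$ of nonempty interventions, with $\mathcal C(\omega)=\emptyset$ when $Y(\omega)\ne y$. Membership of $\mathbf X\leftarrow\mathbf x'$ says that $\mathbf X$ taking its actual values, rather than being set to $\mathbf x'$, causes $Y=y$. For the definitions of Sec. 2.3, $\mathbf x'$ is any alternative with which their conditions are met.

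A *run* is a sequence of removals $c_1,c_2,\dots$ in which each $c_i$ is a cause in the world left by its predecessors.

A *production path* for a prevention $s$ is a directed path $V_0\to\cdots\to V_m\to Y$, with $m\ge0$, such that $V_0\in\mathrm{var}(s)$, the intermediates $V_1,\dots,V_m$ lie outside $\mathrm{var}(s)$, and $(V_i)_s\ne V_i(\omega)$ for every $i$. Its *links* are the actions $V_i\leftarrow (V_i)_s$ for $1\le i\le m$.

**Definition 3.1 (Admissibility).** A definition is *admissible* if it satisfies the following in every world where $Y=y$.

- **Dependence.** Every prevention contains a cause.
- **Production.** Every cause $c$ is contained in a minimal prevention that has a production path starting in $\mathrm{var}(c)$, each of whose links belongs to some cause.
- **Asymmetry.** No variable occurs in two terms of a run.

For a prevention with one action, Dependence says that but-for causes are causes. Asymmetry says that a variable whose blamed value has been removed is not blamed again, at once or later. We now formalize the two examples from Sec. 1.

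**Example 3.2 (Two rocks).** Let $T=1$ and
$$H_1=T,\qquad H_2=T\wedge\neg H_1,\qquad Y=H_1\vee H_2 .$$
The only unaffected witness for $H_1\leftarrow0$ is $T$. Without it, $Y$ stays $1$. With it, minimality fails, because $T\leftarrow0$ is a prevention. So $H_1$ fails LB1. So does $H_2$, since $H_2\leftarrow1$ forces $Y=1$. Every path from $T$ to $Y$ passes through one of these variables, so $T$ fails LB2. The LB definition violates Dependence. □

**Example 3.3 (Two switches).** Let $S_1,S_2$ be binary and parentless, let $R_1=S_1$ and $R_2=S_2$, and let
$$Y=\begin{cases}\mathbb 1[R_1=S_1]&\text{if }S_1=S_2,\\ \mathbb 1[R_2=S_2]&\text{if }S_1\ne S_2.\end{cases}$$
Suppose $S_1=S_2$. Flipping $S_1$ and $R_2$ together is a prevention, and no setting of either alone is one. The edge $S_1\to Y$ gives LB2.

After $S_1$ is flipped, its possible witnesses are $S_2$ and $R_2$. Without $R_2$, both relays follow their switches and $Y=1$. With $R_2$, minimality fails, because flipping $R_2$ alone is now a prevention. Hence LB3 holds, and $S_1$ is a cause whenever $S_1=S_2$.

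The same argument, with the indices and the two cases exchanged, makes $S_2$ a cause whenever $S_1\ne S_2$. This gives the infinite run $00\to10\to11\to01\to00\to\cdots$. □

The principles can be met cheaply: the joint but-for test, whose causes are the minimal preventions, turns out to be admissible. But it cannot single out a cause that has a backup. The question is how many further verdicts the principles allow, and whether these verdicts can all be adopted together.

### 3.2 FORMAL DEFINITION

**Key idea.** Once a preempting cause is removed, restoring it is of no help in preventing the outcome. Once a switch is flipped, flipping it back does help someone who can cut the other circuit.

Call an intervention $c$ *safe* in $\omega$ if no variable of $c$ is live in $\omega_c$.

**Definition 3.4 (Removable Actual Causation).** Let $Y(\omega)=y$. An intervention $c$ is a *removable cause* of $Y=y$ if:

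- **C1 (Dependence).** $c$ is contained in a minimal prevention $s$.
- **C2 (Production).** This $s$ has a production path that starts in $\mathrm{var}(c)$ and whose links are all live.
- **C3 (Asymmetry).** $c$ is safe.

We call $s\setminus c$ the *witness*. None of the three conditions mentions causes, and C3 looks only one removal ahead. It nevertheless controls runs of every length, and it cannot be weakened.

**Theorem 3.5 (Asymmetry is safety).** *Let $\mathcal C$ satisfy Dependence.*

*(a) If $\mathcal C$ satisfies Asymmetry, all of its causes are safe.*

*(b) If all of its causes are safe and consist of live actions, $\mathcal C$ satisfies Asymmetry.*

**Theorem 3.6 (Greatest definition).** *Removable causation is admissible, and every cause under an admissible definition is a removable cause. Moreover, every definition that accepts all minimal preventions, and accepts only removable causes, is admissible.*

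Thus Def. 3.4 rejects a candidate exactly when every admissible definition rejects it. Two definitions that each avoid cycles might be expected to create cycles when their advice is mixed. The theorem shows that admissible definitions never do.

**Table 1:** Single-variable verdicts and two of the principles. The entries are justified in App. B.5.

| | Accepts Suzy | Rejects switch | Dependence | Asymmetry |
|---|---|---|---|---|
| Joint but-for | ✗ | ✓ | ✓ | ✓ |
| HP$_m$ | ✓ | ✗ | ✓ (binary models) | ✗ |
| BV | ✗ | ✓ | ✗ | ✓ |
| CNESS | ✓ | ✗ | ✗ | ✗ |
| LB | ✓ | ✓ | ✗ | ✗ |
| Def. 3.4 | ✓ | ✓ | ✓ | ✓ |

### 3.3 CANONICAL EXAMPLES

**Switches.** Let $S=1$, $C_1=S$, $C_2=\neg S$, and $Y=C_1\vee C_2$. After $S\leftarrow0$, the intervention $\{S\leftarrow1,C_1\leftarrow0\}$ is a minimal prevention. So C3 fails, and the switch is not a cause.

**Symmetric overdetermination.** Let $Y=X_1\vee X_2$ with $X_1=X_2=1$. The only minimal prevention sets both inputs to $0$, and the edge $X_1\to Y$ is a production path. After $X_1\leftarrow0$, only $X_2$ is live. So $X_1=1$ is a cause, and so is $X_2=1$.

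**Preemption.** Suzy and Billy throw, and Suzy's rock hits first. Let $ST=BT=1$ and
$$SH=ST,\qquad BH=BT\wedge\neg SH,\qquad Y=SH\vee BH.$$
There are four minimal preventions. Each pairs one of $ST\leftarrow0$, $SH\leftarrow0$ with one of $BT\leftarrow0$, $BH\leftarrow0$. With witness $BT\leftarrow0$, the paths $ST\to SH\to Y$ and $SH\to Y$ give C2 for Suzy's throw and her hit. After either is removed, only $BT$ and $BH$ are live. Hence both are causes.

A production path from $BT$ would need the link $BH\leftarrow1$, which is not live. So Billy's throw is not a cause.

**Witness eligibility.** Among LB's numbered examples, the only disagreement is their reduced switch: $X=1$, $W=\neg X$, $Y=X\vee W$. Def. 3.4 accepts $X\leftarrow0$ with witness $W\leftarrow0$, since only $W$ is live afterwards. These are also the standard equations for Hitchcock's trainee and supervisor, where $X$ is usually judged a cause [Hitchcock, 2001, Beckers, 2021].

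A reader who prefers LB's verdict can require the witness variables to be unaffected by $c$. A minimal prevention has an empty witness, so the resulting definition is admissible by Thm. 3.6. It agrees with LB on all of their numbered examples (App. A).

### 3.4 JOINT CAUSES AND MINIMALITY

In the switch, $\{S\leftarrow0,C_2\leftarrow0\}$ is a prevention. Its first action is unsafe and its second changes nothing. Every admissible definition must therefore accept the pair: the position of the switch, together with the readiness of the other circuit. Sartorio [2006] argued for such *disjunctive* causes on philosophical grounds. Here they are forced, and their size cannot be bounded.

**Proposition 3.7 (Large causes).** *Suppose a definition satisfies Dependence and has no infinite runs. For every $n\ge2$, it has a cause with $n$ variables in some model with $n$ inputs and one output. For binary inputs, it has a cause with at least $n/2$ variables.*

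In monotone models, single variables suffice.

**Proposition 3.8 (Monotone models).** *If all variables are binary, all equations are nondecreasing, and $y=1$, then every live action is a removable cause by itself.*

Def. 3.4 does not require causes to be minimal. It accepts the two throws jointly as well as Suzy's throw alone. Simply discarding non-minimal causes could delete causes that a production path relies on, so we minimize from the effect backwards.

Let $\lambda(V)$ be the length of the longest directed path starting at $V$. The *depth* of an intervention that contains a change is the largest $\lambda(V)$ over the variables it changes. A removable cause $c$ is *prime* if:

1. C1–C2 can be met by a path each of whose links belongs to a prime cause of smaller depth; and
2. no proper subset of $c$ is a prime cause.

This recursion is well founded in the lexicographic order on depth and size.

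**Theorem 3.9 (Minimal joint causes).** *The prime causes form an admissible definition in which no cause properly contains another.*

In the preemption model, the prime causes are exactly Suzy's throw and Suzy's hit. Billy's throw is part of neither.

### 3.5 COMPARISON WITH PRIOR WORK

**Comparison with LB.** Minimizing the cause and the witness jointly, and asking intermediates to be causal, are ideas we take from LB. There are three differences. C1 minimizes over subsets of a given intervention and allows any witness. C2 asks only that the links be live. C3 excludes *every* minimal prevention that uses a removed variable, whereas LB3 excludes only those that pass the witness and production tests. Thm. 3.5 shows that this last change is necessary for the principles.

**Granularity.** LB argue that the line between preemption and switching depends on the model. Thm. 3.5 locates that line for all definitions satisfying Dependence and Asymmetry, and it has a cost. Insert a relay $E=SH$ into the preemption model, with $Y=E\vee BH$. After $ST\leftarrow0$, the pair $\{ST\leftarrow1,E\leftarrow0\}$ is a minimal prevention: restoring Suzy's throw silences Billy, and her own rock is stopped at the relay. No such definition can accept her throw alone in this model. The verdict of Sec. 3.3 relies on the backup being cut off at the last point where anyone can intervene.

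An unsafe intervention stays unsafe under conservative extensions, since these preserve the value of $Y$ under every intervention on the old variables, and hence preserve minimal preventions.

**Related tools.** Non-live actions are the dummy players of a simple game [Taylor and Zwicker, 1999]. Safety is a relative of value substitutability in constraint satisfaction [Freuder, 1991].

## 4 ALGORITHM AND COMPLEXITY

Let $L$ be the set of actions available to an agent. It may contain several actions on one variable, or none. We say that $L$ *wins* in $\omega$ if it contains a prevention of $\omega$.

**Algorithm 1** REMOVE$(\mathcal C,\omega,L)$

```
1: while Y(ω) = y do
2:     if no c ∈ C(ω) satisfies c ⊆ L then return failure
3:     choose any such c
4:     ω ← ω_c ;  L ← L \ A(c)        ▷ removals are permanent
5: return success
```

**Theorem 4.1 (Removal).** *For an arbitrary definition $\mathcal C$, the following are equivalent.*

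*(i) Alg. 1 succeeds for every world, every winning $L$, and every sequence of choices.*

*(ii) $\mathcal C$ satisfies Dependence and all of its causes are safe.*

*In that case, Alg. 1 takes at most $|\mathbf V|-1$ iterations. It also succeeds if other agents remove causes, inside or outside $L$, between its iterations.*

In particular, (i) holds for every admissible definition. The agent needs no knowledge of the model beyond the verdicts.

**Other strategies.** One might hope that a better strategy would make the earlier definitions equally useful. Consider an agent who does not know the model. In each *trial*, she sets the parentless variables and sees $Y$, together with the list of all causes in the resulting world. The list gives the variables and actual values of each cause, without witnesses.

**Theorem 4.2 (Exponential gap).** *For each $n\ge4$ there are binary models on $2n+1$ variables, indexed by $z\in\{0,1\}^n$, with the following properties.*

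*(a) If the lists come from any of the three HP definitions, BV, CNESS, or LB, and $z$ is uniform, then every randomized strategy with $t$ trials prevents the outcome with probability at most $2t(n+1)/2^n$.*

*(b) If the lists come from an admissible definition, $n+1$ trials always suffice.*

**Complexity.** The class $\mathrm D_2^{\mathrm P}$ consists of the intersections of a $\Sigma_2^{\mathrm P}$ language with a $\Pi_2^{\mathrm P}$ language.

**Theorem 4.3 (Complexity).** *For finite domains and equations given by Boolean circuits, deciding whether an intervention is a removable cause is $\mathrm D_2^{\mathrm P}$-complete. Hardness holds for single-variable causes in binary models.*

This is the complexity of the 2005 HP definition [Aleksandrowicz et al., 2017]. The upper bound that LB give for their recursive definition is PSPACE. Thm. 4.3 concerns Def. 3.4, and we do not claim it for prime causes.

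## 5 CONCLUSION

With joint causes, the principles of Dependence, Production, and Asymmetry have a greatest solution. Its verdicts on the standard models of late preemption, switching, and overdetermination follow from the principles. It also carries a guarantee in every acyclic model with finitely many variables: whoever can prevent the outcome can do so by removing causes in any order. The guarantee requires large joint causes in some models, and it treats preemption with an interruptible relay as switching. Both costs are shared by every definition that offers it.

---

# Supplementary Material

## A CANONICAL EXAMPLES

Example numbers in this appendix are LB's. Their Exs. 3.1, 3.2, 3.4, and 3.5 were treated in Sec. 3.3.

**Accepted candidates.** Every but-for cause is accepted, by Dependence. This covers the accepted clients in the three fine-grained file servers (3.7), the captain (C.1), XOR (C.2), the colonel (C.3), double prevention (C.4), the two accepted steps in the boulder (C.5), the omission (C.9), and the match and oxygen (C.11).

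The coarse file server (3.7), the riflemen (C.1), and the bodyguard (C.10) are overdetermination cases. The other disjunct is an unaffected witness, and the path is a single edge. The removal is safe, since restoring the candidate forces the outcome and repeating the removal does nothing.

**Rejected candidates.** An entry "unsafe: $t$" means that $t$ is a minimal prevention after the candidate is removed, whichever alternative is used.

| Example | Equations and actual inputs | Candidate | Reason |
|---|---|---|---|
| Lock server (3.7); overwrite is symmetric | The outcome holds iff $X_1=1$; $X_1=X_2=1$ | $X_2$ | not live |
| Ternary switch (B.1) | $C_i=\mathbb 1[X=i]$, $Y=\mathbb 1[X=0]\vee C_1\vee C_2$; $X=0$ | $X$ | for alternative $1$, unsafe: $\{X\leftarrow2,C_2\leftarrow0\}$; alternative $2$ is symmetric |
| Trumping (C.3) | $Y=C$; $C=S=1$ | $S$ | not live |
| Boulder (C.5) | $D=B$, $Y=\neg B\vee D$; $B=1$ | $B$ | $B\leftarrow0$ forces $Y=1$ |
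| Gun loader (C.6) | $Y=(A\wedge B)\vee C$; $(1,0,1)$ | $A$ | only $C\leftarrow0$ is live |
| Lamp (C.7) | $Y=1$ iff two of $A,B,C$ agree; $(1,-1,-1)$ | $A$ | unsafe: $\{A\leftarrow1,B\leftarrow0\}$ |
| Short circuit (C.8) | $B=D=C$, $F=D\wedge\neg B$, $Y=A\wedge\neg F$; $A=C=1$ | $C$ | unsafe: $\{C\leftarrow1,B\leftarrow0\}$ |
| Shadow (D.1), with $y=0$ | $X_2=\neg X_1$, $Y=\neg X_1\wedge X_2$; $X_1=1$ | $X_2$ | only $X_1\leftarrow0$ is live |
| Multiplexer (D.2) | $Y=(X\wedge Z)\vee(\neg X\wedge Q)$; all $1$ | $X$ | unsafe: $\{X\leftarrow1,Z\leftarrow0\}$ |

Apart from the reduced switch, every acceptance above and in Sec. 3.3 uses an unaffected witness. Adding the witness restriction therefore changes only the verdict on the reduced switch, where $W$ is affected by $X\leftarrow0$.

## B PROOFS

### B.1 SAFE INTERVENTIONS

Every prevention contains a minimal one. It follows that

$$a\text{ is live}\iff\text{for some set of actions }L,\ L\cup\{a\}\text{ wins and }L\text{ does not.}\tag{1}$$

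Indeed, if $a$ belongs to a minimal prevention $s$, take $L=s\setminus\{a\}$. Conversely, if $L$ does not win, every minimal prevention inside $L\cup\{a\}$ contains $a$.

**Lemma B.1.** *Let $c$ be safe in $\omega$.*

*(a) A set $L$ wins in $\omega_c$ if and only if $L\cup A(c)$ wins in $\omega$.*

*(b) Every action live in $\omega_c$ is live in $\omega$ and lies outside $A(c)$.*

*Proof.* (a) If $t\subseteq L$ is a prevention of $\omega_c$, then $c;t$ is a prevention of $\omega$ contained in $L\cup A(c)$.

Conversely, let $s\subseteq L\cup A(c)$ be a prevention of $\omega$. Form $s^+$ by adding $V\leftarrow V_s$ for each $V\in\mathrm{var}(c)\setminus\mathrm{var}(s)$. By composition, $s^+$ is a prevention of $\omega$. It overrides all of $c$, so it is also a prevention of $\omega_c$. Take a minimal prevention $t\subseteq s^+$ of $\omega_c$. Then $t\subseteq L\cup A(c)$, and $t$ avoids $A(c)$ by safety. Hence $t\subseteq L$.

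(b) Let $a$ be live in $\omega_c$, and choose $L$ as in (1). By (a), $L\cup A(c)\cup\{a\}$ wins in $\omega$ and $L\cup A(c)$ does not. So $a$ is live in $\omega$ and $a\notin A(c)$. □

*Proof of Thm. 3.5.* (a) Let $c\in\mathcal C(\omega)$, and let $t$ be a minimal prevention of $\omega_c$. We continue the run that starts with $c$, using pairwise disjoint subsets of $t$.

Suppose the subsets used so far have union $e$, so that the current world is $(\omega_c)_e$. If $Y=y$ there, then $t\setminus e$ is a prevention of that world. By Dependence it contains a cause, which we remove next.

Causes are nonempty, so this process stops. When it stops, $e$ is a prevention of $\omega_c$, and minimality gives $e=t$. Every variable of $t$ has thus occurred in the run after $c$. By Asymmetry, $\mathrm{var}(t)\cap\mathrm{var}(c)=\emptyset$. Since $t$ was arbitrary, $c$ is safe.

(b) By Lemma B.1(b), the set of live actions only shrinks along a run, and it avoids $A(c_i)$ once $c_i$ has been removed. Later causes consist of live actions, so they avoid $\mathrm{var}(c_i)$. □

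### B.2 PRODUCTION PATHS AND THE GREATEST DEFINITION

The next lemma obtains a chain of causes from a dependence property. Say that an intervention $t$ is *downstream* of $s$ if every action of $t$ has the form $V\leftarrow V_s$ and $t$ changes no variable of $\mathrm{var}(s)$.

**Lemma B.2.** *Let $Y(\omega)=y$, let $s$ be a prevention, and let $K$ be a set of actions. Suppose that every prevention downstream of $s$ contains a change that belongs to $K$. Then $s$ has a production path with all links in $K$.*

*Proof.* Let $\Delta=\{V\ne Y:V_s\ne V(\omega)\}$. Let $Q$ be the set of endpoints of directed paths $V_0\to\cdots\to V_m$, with $m\ge0$, such that $V_0\in\Delta\cap\mathrm{var}(s)$ and, for $i\ge1$,
$$V_i\in\Delta\setminus\mathrm{var}(s)\quad\text{and}\quad\big(V_i\leftarrow(V_i)_s\big)\in K.$$
It suffices to show that $Q$ contains a parent of $Y$.

Suppose it does not. Writing $\mathrm{Ch}(Q)$ for the children of members of $Q$, put
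$$B=\big(\mathrm{var}(s)\cup\mathrm{Ch}(Q)\big)\setminus Q,\qquad t=\{V\leftarrow V_s:V\in B\}.$$
Then $Y\notin B\cup Q$, so $t$ is an intervention.

We show by induction in topological order that $V_t=V_s$ for every $V\notin Q$. For $V\in B$ this holds by construction. A variable outside $B\cup Q$ is set by neither $s$ nor $t$ and has no parent in $Q$. Its equation therefore receives the same arguments under both interventions.

In particular, $Y_t=Y_s\ne y$. Since $\Delta\cap\mathrm{var}(s)\subseteq Q$, the prevention $t$ changes no variable of $\mathrm{var}(s)$, so it is downstream of $s$. By hypothesis it contains a change $P\leftarrow P_s$ that belongs to $K$. Then $P\in\Delta\setminus\mathrm{var}(s)$, and $P$ is a child of a member of $Q$. Hence $P\in Q$, which contradicts $P\in B$. □

**Corollary B.3.** *If $Y(\omega)=y$, every minimal prevention is a removable cause.*

*Proof.* Let $s$ be a minimal prevention. C1 holds with $c=s$. Every prevention contains a minimal prevention, and hence a live change. Lemma B.2, with $K$ the set of live actions, gives C2. Nothing is live in $\omega_s$, which gives C3. □

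*Proof of Thm. 3.6.* Let $\mathcal C$ accept all minimal preventions and only removable causes. Dependence holds because every prevention contains a minimal one. For Production, take the prevention and the path given by C1–C2. Each link is live, so it belongs to a minimal prevention, which is a cause under $\mathcal C$. Every cause is safe by C3 and consists of live actions by C1, so Thm. 3.5(b) gives Asymmetry. By Cor. B.3, this argument applies to removable causation itself.

Now let $\mathcal C$ be any admissible definition, and let $c\in\mathcal C(\omega)$. Production gives C1, together with a path whose links belong to causes. Applying Production to those causes shows that the links are live, which gives C2. Thm. 3.5(a) gives C3. □

### B.3 JOINT CAUSES

*Proof of Prop. 3.7.* Let $X_1,\dots,X_n$ be parentless, with a common domain of size $n+1$. Let $Y=1$ if and only if they are not all equal, and take $y=1$.

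In any submodel with $Y=1$, some value $q$ is unused. Setting all inputs to $q$ is a minimal prevention of size $n$. If no such submodel has a cause of size $n$, Dependence supplies a cause that is a proper subset of this prevention. Removing it leaves $Y=1$. Repeating the argument produces an infinite run.

For binary inputs, let $q$ be a least frequent value, and set to $q$ only the inputs that differ from it. This is a minimal prevention of size at least $n/2$, and the same argument applies. □

*Proof of Prop. 3.8.* Consider a monotone world with $Y=1$. A minimal prevention contains no action $V\leftarrow1$, since deleting that action can only lower values. Its subsets therefore only lower values, so an action on a variable that is already $0$ would be redundant. Thus every live action changes a variable from $1$ to $0$. Submodels are also monotone. It follows that every intervention which sets variables only to $0$ is safe.

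Let $X\leftarrow0$ belong to a minimal prevention $s$. Then C1 and C3 hold. Put $w=s\setminus\{X\leftarrow0\}$. In $\omega_w$, the single action $X\leftarrow0$ is a minimal prevention. Cor. B.3 gives a production path from $X$ whose links are live in $\omega_w$. Since $w$ is safe, Lemma B.1(b) shows that they are live in $\omega$.

The variables on this path are $1$ in $\omega_w$ and $0$ in $\omega_s$. They therefore lie outside $\mathrm{var}(w)$, and by monotonicity they are $1$ in $\omega$. So the path is a production path for $s$ in $\omega$, and C2 holds. □

*Proof of Thm. 3.9.* Production and minimality are part of the definition of prime causes. Asymmetry is inherited from removable causation. For Dependence, we show by strong induction on depth that every prevention $s$ contains a prime cause.

Passing to a minimal prevention inside $s$ does not increase depth, so assume that $s$ is minimal. By Cor. B.3 it is a removable cause. If a proper subset of $s$ is prime, we are done. Otherwise, let $K$ be the union of all prime causes of depth smaller than that of $s$.

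Let $t$ be a prevention downstream of $s$, and let $V$ be a variable that $t$ changes. Then $V\notin\mathrm{var}(s)$ and $V_s\ne V(\omega)$. So some parent of $V$ also differs between $\omega$ and $\omega_s$. Following such parents backwards, we reach a variable changed by $s$, of which $V$ is a proper descendant. Hence $t$ has smaller depth than $s$.

By induction, $t$ contains a prime cause. That cause contains a change, by C2, and its depth is at most that of $t$. So $t$ contains a change in $K$. Lemma B.2 now gives a production path for $s$ with all links in $K$, and $s$ is prime. □

### B.4 REMOVAL AND COMPLEXITY

*Proof of Thm. 4.1.* Assume (ii). If $L$ wins in $\omega$ and $c$ is any cause, then $L\setminus A(c)$ wins in $\omega_c$, by Lemma B.1(a). So the agent's set keeps winning, whoever removes $c$. By Dependence, line 2 never fails. Each iteration deletes from $L$ all actions on at least one variable, which bounds the number of iterations.

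Assume (i). Taking $L$ to be a prevention gives Dependence. Let $c\in\mathcal C(\omega)$, and let $t$ be a minimal prevention of $\omega_c$. The set $L=c\cup t$ wins in $\omega$, since it contains $c;t$. Run Alg. 1 with first choice $c$. The later choices lie in $t\setminus A(c)$, and their union is a prevention of $\omega_c$. By minimality, that union is $t$. So $t$ avoids $A(c)$, and $c$ is safe. □

*Proof of Thm. 4.2.* Let $\bar z$ be the bitwise complement of $z$. Take parentless inputs $\mathbf X=(X_1,\dots,X_n)$, copies $W_i=X_i$, and
$$Y=\mathbb 1\big[\mathbf W=\mathbf X\ \text{ and }\ \mathbf X\notin\{z,\bar z\}\big],\qquad y=1.$$
At every input setting $\mathbf x\notin\{z,\bar z\}$, the following hold.

1. Each $W_i$ is a parent of $Y$ and a but-for cause. All six definitions accept it.
2. Flipping $X_i$ while holding $W_i$ is a prevention. So the HP definitions accept every input and, by minimality, no joint cause.
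3. $X_i$ NESS-causes $Y=1$ along both $X_i\to Y$ and $X_i\to W_i\to Y$. This is because only the full set of parents of $Y$ is sufficient for $Y=1$.
4. $X_i$ satisfies LB1–LB2. To see this, let $\zeta\in\{z,\bar z\}$ differ from $\mathbf x$ at $i$, and flip the set $I$ of inputs on which $\mathbf x$ and $\zeta$ differ. No setting of a proper subset of $I$ reaches $\zeta$. None reaches $\bar\zeta$ either, since $I$ omits some input. The witnesses are unaffected, and the path is a single edge.

Suppose $\mathbf x$ has Hamming distance at least $2$ from both $z$ and $\bar z$. Then items 3 and 4 also hold after $X_i$ is flipped, so BV, CNESS, and LB reject every input. Thus, for each of the six definitions, the answer to this trial is a default answer that does not depend on $z$.

Fix the strategy's random choices, and consider the $t$ trials it makes when it always receives the default answer. Each of them is within distance $1$ of $z$ or $\bar z$ with probability at most $2(n+1)/2^n$. If none is, the strategy makes exactly these trials and fails. A union bound proves (a).

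For (b), use one trial to fix the inputs, and run Alg. 1 with $L$ the set of all actions on inputs. A hold on a parentless variable is never live. So a listed cause that consists of inputs is removed by flipping them. By Thms. 3.5 and 4.1, at most $n$ further trials suffice. □

*Proof of Thm. 4.3.* For C1–C2, guess $s$, the path, and one prevention containing each link. A single universal quantifier checks that all these preventions are minimal. So C1–C2 is in $\Sigma_2^{\mathrm P}$. Failure of C3 is in $\Sigma_2^{\mathrm P}$ in the same way. This proves membership.

For hardness we use the saturation technique of Eiter and Gottlob [1995]. Let $\Phi_k=\exists\mathbf a_k\forall\mathbf b_k\,\varphi_k$ for $k=1,2$, with four disjoint nonempty blocks of variables. Deciding whether $\Phi_1$ is true and $\Phi_2$ is false is $\mathrm D_2^{\mathrm P}$-complete.

Create a binary input $X$ and one binary input for each literal, all with actual value $0$. A block *encodes* an assignment if exactly one literal input of each of its variables is $1$. It is *saturated* if all of its literal inputs are $1$. For a bit $\xi$, let $g_k(\xi)$ hold if the block $\mathbf a_k$ encodes some $\alpha$ and either

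- the block $\mathbf b_k$ is saturated and $\xi=1$, or
- the block $\mathbf b_k$ encodes some $\beta$ with $\varphi_k(\alpha,\beta)$ false.

Set $Y=\neg\big(g_1(X)\vee g_2(\neg X)\big)$ and $y=1$. With all literal inputs at $0$, we have $Y=1$ for both values of $X$.

A minimal prevention containing $X\leftarrow1$ must satisfy $g_1$ through saturation, since otherwise $X\leftarrow1$ could be dropped. It therefore consists exactly of $X\leftarrow1$, the actions that encode some $\alpha$, and the actions that saturate $\mathbf b_1$. Such a set has a proper subset that is a prevention if and only if $\varphi_1(\alpha,\beta)$ is false for some $\beta$. So $X\leftarrow1$ is live if and only if $\Phi_1$ is true. In that case, the edge $X\to Y$ gives C2.

By symmetry, $X\leftarrow0$ is live in $\omega_{X\leftarrow1}$ if and only if $\Phi_2$ is true. The action $X\leftarrow1$ is never live there. Hence $X\leftarrow1$ is a removable cause exactly when $\Phi_1$ is true and $\Phi_2$ is false. □

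### B.5 THE ENTRIES OF TABLE 1

The first and last rows follow from Sec. 3.3 and Thm. 3.6. For the other rows, the first two columns are from Lee and Bareinboim [2026, Secs. 3.1 and 3.3].

BV, CNESS, and LB violate Dependence in the models of Thm. 4.2: the inputs can prevent the outcome, yet at some settings no input is a cause. HP$_m$ and CNESS blame the switch in both positions, so they violate Asymmetry. LB violates it by Ex. 3.3.

To see that HP$_m$ satisfies Dependence in binary models, take a prevention. The variables it changes pass the test of Def. 2.1, so some minimal subset of them is a cause. The alternative for that cause flips all of its variables, since an unflipped variable could be moved to the holds. The cause is therefore contained in the prevention.

The remaining entry is the following.

**Proposition B.4.** *The BV definition (Def. 2.2) satisfies Asymmetry.*

*Proof.* Let $N(\omega)$ be the set of variables that NESS-cause $Y=y$. Let $X\leftarrow x'$ remove a BV-cause, put $\omega'=\omega_{X\leftarrow x'}$, and assume $Y(\omega')=y$. Since $X\notin N(\omega')$, it suffices to show that $N(\omega')\subseteq N(\omega)$.

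If $V\ne X$ differs between the two worlds, every minimal sufficient set for $V$ in $\omega'$ contains a parent that also differs. By induction, $X$ NESS-causes every such $V$ in $\omega'$. Since $X\notin N(\omega')$, all members of $N(\omega')$ have the same value in both worlds.

Now let $V\in N(\omega')\cup\{Y\}$. Its equation and its value are the same in both worlds. Each of its minimal sufficient sets in $\omega'$ lies in $N(\omega')$, so it has the same values in $\omega$ and is minimal sufficient there too. Every NESS chain to $Y$ in $\omega'$ is therefore a NESS chain in $\omega$. □
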